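# THE CONVERGENCE BALL OF THE NEWTON-ARITHMETIC MEAN METHOD FOR DOMINANT SPLITTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under center Lipschitz conditions with constant $L$ on the derivative and its two splittings, and a diagonal dominance condition at the solution, the Newton-arithmetic mean method is shown to converge on a ball of radius $\sqrt{1-\upsilon}/(232L)$ for any numbers of inner steps. Here $\upsilon<1$ bounds the norm of the inner iteration operator at the solution. The square root is the best possible dimension-free order. In $\mathbb R^d$ with the maximum norm, the radius is also at least $1/(1200(d+1)^2L)$, independently of $\upsilon$. Both conclusions fail for the forward, backward and symmetric Newton-Gauss-Seidel methods.

*Mathematics Subject Classification*: 65H10, 65F10, 65J15.

*Key words and phrases*: Newton-arithmetic mean method, Convergence ball, Diagonal dominance, Smoothing property.

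## 1. Introduction

Let $f$ map an open subset of a real Banach space $X$ into another such space, and let $x^*$ solve

$$f(x)=0. \tag{1.1}$$

Given two splittings $f'(x)=M_1(x)-N_1(x)=M_2(x)-N_2(x)$ and positive integers $j_n$, Galligani's Newton-arithmetic mean (Newton-AM) method [2] runs as follows.

*For* $n=0,1,\dots$, *put* $w^{(0)}=0$ *and compute*

$$w^{(j)}=\frac12\sum_{i=1}^2M_i(x_n)^{-1}\bigl(N_i(x_n)w^{(j-1)}-f(x_n)\bigr),\qquad j=1,\dots,j_n. \tag{1.2}$$

*Then put* $x_{n+1}=x_n+w^{(j_n)}$.

The inner iteration is a multisplitting in the sense of [3]. Its operator is $H(x)=\frac12(H_1(x)+H_2(x))$, where $H_i(x)=M_i(x)^{-1}N_i(x)$.

Write $B(x,r)$ for an open ball. Building on Wang's analysis of Newton's method [4], Chen and Sun [1, Corollary 5.1] obtained the convergence radius

$$\frac{2(1-\upsilon_2)^2}{L\upsilon_1+2L(1-\upsilon_2)^2}$$

for (1.2). They assume a radius Lipschitz condition and the bounds $\|I-H(x)\|\le\upsilon_1$, $\|H(x)\|\le\upsilon_2$ on the ball. When $\upsilon_1$ is of order one, the general theorems on Newton-like methods in [1] and in Ferreira and Gonçalves [5] give at best the order $(1-\upsilon_2)/L$. None of these estimates uses the fact that $H$ is a mean.

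In this paper we ask whether taking the mean gives a larger guaranteed ball than using one splitting, or using the two in succession. For the Gauss-Seidel splittings of a diagonally dominant derivative it does. Under the conditions of Section 2, the worst-case radius of the mean has order exactly $\sqrt{1-\upsilon}/L$, where $\upsilon=\|H(x^*)\|<1$, and it stays bounded below in each fixed dimension. The other methods can cycle at distance $O((1-\upsilon)/L)$ from $x^*$, already in $\mathbb R^4$.

The main ingredient is the estimate $\|(I-H)H^k\|=O(k^{-1/2})$, whose sharp asymptotic constant we also find. Such an estimate is known for a damped contraction $\frac12(I+T)$ (see Foguel and Weiss [6] and Reusken [7]). Our operator need not have that form. The identity (2.4) below allows their binomial argument to be applied without damping.

## 2. Preliminaries

Operators written without an argument are evaluated at $x^*$, and $A=f'(x^*)$. We assume throughout that $A,M_1,M_2$ are invertible. For a positive integrable function $L$ and $\rho(x)=\|x-x^*\|$, we use the center Lipschitz conditions with $L$ average

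$$\|A^{-1}f'(x)-I\|\le\int_0^{\rho(x)}L(u)\,du, \tag{2.1}$$

$$\|M_i^{-1}M_i(x)-I\|\le\int_0^{\rho(x)}L(u)\,du,\qquad i=1,2. \tag{2.2}$$

Put $D=M_1+M_2-A$. We call the pair of splittings *dominant* if $D$ is invertible and $P_i=D^{-1}N_i$ satisfy

$$\|P_1x+P_2y\|\le\max\{\|x\|,\|y\|\},\qquad x,y\in X. \tag{2.3}$$

This condition concerns the point $x^*$ only. All three conditions are unchanged when $f$ and its splittings are multiplied on the left by an invertible operator.

The space $\mathbb R^d$ always carries the maximum norm. There (2.3) says that the row sums of $|P_1|+|P_2|$ are at most one. For the *Gauss-Seidel pair*, $M_1(x)$ and $M_2(x)$ are the lower and upper triangular parts of $f'(x)$, diagonal included. In that case $D$ is the diagonal of $A$, and (2.3) is weak diagonal dominance by rows.

In the following lemmas the pair is dominant, and

$$J=P_1+P_2,\qquad R_1=P_1H_2+P_2H_1,\qquad R_2=P_1H_1+P_2H_2 .$$

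**Lemma 2.1.** *The operators $H_1,H_2,H,J,R_1,R_2$ have norm at most one, and*

$$2H=J+R_1,\qquad 4H^2=R_1(I+2H)+R_2. \tag{2.4}$$

*Moreover, $I-H$ is invertible and*

$$\|(I-H_i)z\|\le2\|(I-H)z\|,\qquad z\in X,\quad i=1,2. \tag{2.5}$$

*Proof.* We have $M_1=D(I-P_2)$, $M_2=D(I-P_1)$ and $A=D(I-J)$. For $0<t<1$, the vector $y=(I-tP_2)^{-1}tP_1x$ satisfies $y=t(P_1x+P_2y)$, so $\|y\|\le\|x\|$ by (2.3). Letting $t\to1$ gives $\|H_1\|\le1$, and likewise $\|H_2\|\le1$. The other norm bounds now follow from (2.3).

Adding $H_1=P_1+P_2H_1$ and $H_2=P_2+P_1H_2$ gives $2H=J+R_1$. Multiply on the right by $2H$ and use $2JH=R_1+R_2$ to obtain the second identity.

Finally, $(I-P_2)(I-H_1)=I-J=(I-P_1)(I-H_2)$. Hence

$$2(I-P_2)(I-H)=(2I-J)(I-H_2).$$

Thus $I-H$ is invertible, and

$$I-H_2=\bigl(I+(2I-J)^{-1}(P_1-P_2)\bigr)(I-H).$$

Both $(2I-J)^{-1}$ and $P_1-P_2$ have norm at most one. This proves (2.5) for $i=2$, and the case $i=1$ is symmetric. ■

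**Lemma 2.2.** *For every $k\ge0$,*

$$\|(I-H)H^k\|\le\sqrt{\frac{32}{3(k+1)}}. \tag{2.6}$$

*As $k\to\infty$, uniformly over all dominant pairs,*

$$\|(I-H)H^k\|\le(1+o(1))\sqrt{\frac{18}{\pi k}}. \tag{2.7}$$

*Proof.* Consider the formal power series

$$G=\sum_{k\ge0}H^kt^k,\quad F=I+\frac t2J,\quad a=\frac{2t+t^2}{3},\quad U=\frac34aR_1+\frac14t^2R_2 .$$

By (2.4), $G=F+UG$. Therefore, for every $p\ge0$,

$$(t-1)G=(t-1)U^pG+\sum_{l<p}U^l(t-1)F. \tag{2.8}$$

The coefficient of $t^{k+1}$ on the left is $(I-H)H^k$.

Expanding the product gives $U^p=\sum_{i=0}^pW_i\,a^it^{2(p-i)}$, where

$$\|W_i\|\le c_i:=\binom pi\Bigl(\frac34\Bigr)^i\Bigl(\frac14\Bigr)^{p-i}.$$

The coefficients of $a^i$ form a shifted binomial distribution. If $b_i$ is the largest of them, unimodality shows that the coefficients of $(t-1)a^i$ have absolute sum $2b_i$. The coefficients of $G$ have norm at most one, so those of $(t-1)U^pG$ have norm at most $2\sum c_ib_i$.

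The coefficients of $U$ are bounded in norm by those of $(t+t^2)/2$. The quadratic $(t-1)F$ has coefficient norms with sum at most $3$. Let $S_l$ be a sum of $l$ independent variables, each uniform on $\{1,2\}$. Then (2.8) gives

$$\|(I-H)H^k\|\le2\sum_{i=0}^pc_ib_i+3\sum_{l<p}\Pr(S_l\ge k-1). \tag{2.9}$$

We claim that $b_i\le(i+1)^{-1/2}$. The sequence $b_i$ is nonincreasing, and the values $b_0=1$, $b_1=2/3$, $b_2=4/9$, $b_5=80/243$ settle $i\le8$. For $s\ge3$, Stirling's inequalities give $b_{3s}^2\le3/(4\pi s)\le1/(3s+3)$, which settles the remaining indices.

Take $p=\lfloor k/2\rfloor$. The last sum in (2.9) vanishes, because $S_l\le2l\le k-2$. By the Cauchy-Schwarz inequality,

$$\Bigl(\sum_i c_ib_i\Bigr)^2\le\sum_i\frac{c_i}{i+1}\le\frac4{3(p+1)}\le\frac8{3(k+1)}.$$

This proves (2.6).

For (2.7), take $p=\lfloor\alpha k\rfloor$ with $0<\alpha<2/3$. By Hoeffding's inequality, the last sum in (2.9) is exponentially small in $k$. So is the total weight of the $c_i$ with $i/p$ outside any fixed neighborhood of $3/4$. Since $b_i\sim3/(2\sqrt{\pi i})$, the right side of (2.9) is asymptotic to $\sqrt{12/(\pi\alpha k)}$. Let $\alpha\to2/3$. ■

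The next proof adapts the polygon method of Dmitriev and Dynkin [8] to approximate eigenvectors.

**Lemma 2.3.** *Let $X=\mathbb R^d$. Every eigenvalue $\lambda$ of $H$ satisfies $|\lambda|<1$ and*

$$4|\lambda|^2\le1+|1+2\lambda|. \tag{2.10}$$

*Furthermore,*

$$|1-\zeta|\,\|(\zeta I-H)^{-1}\|\le30(d+1),\qquad|\zeta|=1. \tag{2.11}$$

*Proof.* A real matrix has the same norm on $\mathbb R^d$ and on $\mathbb C^d$. Applying (2.4) to an eigenvector gives (2.10). On the unit circle, (2.10) holds only at $1$, which is not an eigenvalue by Lemma 2.1. Hence $|\lambda|<1$.

By conjugation it suffices to treat $\zeta=e^{i\varphi}$ with $0<\varphi\le\pi$. Let $x\in\mathbb C^d$ with $\|x\|=1$, and put

$$\eta=\|Hx-\zeta x\|,\qquad s=|1-\zeta|=2\sin(\varphi/2),\qquad p=d+1.$$

We must show that $\eta\ge s/(30p)$. By (2.4),

$$4(1-2\eta)\le|1+2\zeta|+2\eta+1.$$

Since $|1+2\zeta|^2=9-2s^2$, we get $\eta\ge s^2/30$. This suffices if $s\ge1/p$.

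Suppose that $s<1/p$, so that $\varphi\le\pi s/3<\pi/(3p)$. The function $h(t)=\|\operatorname{Re}(e^{it}x)\|$ has period $\pi$. Because $H$ is a real contraction,

$$u(t):=\eta+h(t-\varphi/2)-h(t+\varphi/2)\ge0 .$$

The integral of $u$ over a period is $\pi\eta$.

Now $h$ is the support function of a centrally symmetric polygon, possibly degenerate, with at most $2d$ vertices. It therefore has at most $d$ breakpoints per period, and has the form $c\cos(t-t_0)$ between consecutive breakpoints. As $\|x\|=1$, we have $h\ge1/2$ on some interval of length $2\pi/3$.

The breakpoints cut this interval into at most $p$ pieces. Remove length $\varphi/2$ from both ends of each piece. The remaining lengths $m_l\ge0$ have sum at least $2\pi/3-p\varphi\ge\pi/3$. On the remaining intervals, $u'=sh\ge s/2$. Since $u\ge0$,

$$\pi\eta\ge\frac s4\sum_l m_l^2\ge\frac{s\pi^2}{36p}.$$

This gives $\eta\ge s/(30p)$. ■

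Define

$$\Lambda=\sum_{k\ge0}\|(I-H)H^k\|.$$

If $\|H^m\|<1$ for some $m$, then $\Lambda<\infty$, and $\Lambda\ge1$ because $\sum_k(I-H)H^k=I$.

Part (b) below passes from a supremum on the circle to a sum of coefficients, as in Boyd and Doyle [9]. The use of squares of model space functions follows Baranov and Zarouf [10].

**Lemma 2.4.** (a) *If $\|H^m\|\le\upsilon<1$, then $\Lambda\le11\sqrt{m/(1-\upsilon)}$.*

(b) *If $X=\mathbb R^d$, then $\Lambda\le60d(d+1)$.*

*Proof.* (a) Put $s=\lceil1/(1-\upsilon)\rceil$ and $t=s(1-\upsilon)\in[1,2]$. Then $\|H^{ms}\|\le e^{-t}$. Summing in blocks of length $ms$ and using (2.6),

$$\Lambda\le\frac{2\sqrt{32/3}\,\sqrt t}{1-e^{-t}}\sqrt{\frac m{1-\upsilon}}.$$

By concavity, $1-e^{-t}\ge0.4+0.23t\ge0.6\sqrt t$ on $[1,2]$. This proves (a).

(b) The characteristic polynomial $\chi$ of $H$ has its zeros in the open unit disc. In the Hardy space $\mathcal H^2$, let $V$ be the orthogonal complement of $\chi\mathcal H^2$. It has dimension $d$ and consists of rational functions without poles in the closed disc.

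Let $p_k$ be the orthogonal projection of $\zeta^k$ onto $V$. The monomials are an orthonormal basis, so $\sum_k\|p_k\|_2^2=d$. Since $\chi$ divides $\zeta^k-p_k$, we have $p_k(H)=H^k$. Cauchy's formula gives

$$(I-H)H^{2k}=\frac1{2\pi i}\oint_{|\zeta|=1}p_k(\zeta)^2(1-\zeta)(\zeta I-H)^{-1}d\zeta .$$

By (2.11), its norm is at most $30(d+1)\|p_k\|_2^2$. Each odd-indexed term of $\Lambda$ is at most the preceding term, and (b) follows. ■

## 3. Convergence Ball of the Newton-AM Method

We pass to the nonlinear iteration by a small-gain argument, a standard device in control theory [11], applied to the sequence of all inner residuals.

**Theorem 3.1.** *Let $x^*$ solve (1.1), let $f$ be continuously differentiable in $B(x^*,2r)$, and let (2.1) and (2.2) hold there. Assume that the pair is dominant, that $\|H^m\|<1$ for some $m$, and that*

$$\varepsilon:=\int_0^{2r}L(u)\,du\le\frac1{10\Lambda+6}. \tag{3.1}$$

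*Then, for every $x_0\in B(x^*,r)$ and every sequence $\{j_n\}$, the Newton-AM method is well defined and converges to $x^*$. It satisfies $\|x_n-x^*\|\le2\|x_0-x^*\|$ and*

$$\|A^{-1}f(x_n)\|\le\bigl(\|H^{j_l+\dots+j_{n-1}}\|+q\bigr)\|A^{-1}f(x_l)\|,\qquad 0\le l<n, \tag{3.2}$$

*where*

$$q=\frac{\Lambda\eta}{1-\Lambda\eta}<1,\qquad\eta=\frac{\varepsilon(5+3\varepsilon)}{1-\varepsilon}.$$

*Proof.* From (3.1), $\varepsilon\le1/16$ and $\Lambda\varepsilon\le(1-6\varepsilon)/10$. Also,

$$10(1-\varepsilon)(1-7\varepsilon)-(1-6\varepsilon)(5+3\varepsilon)(2-6\varepsilon)=4\varepsilon(1-14\varepsilon-27\varepsilon^2)\ge0.$$

Hence $\Lambda\eta\le(1-7\varepsilon)/(2-6\varepsilon)<1/2$. It follows that $q<1$ and

$$(1+q)(1+\varepsilon)\le2-6\varepsilon. \tag{3.3}$$

Assume $x^*=0$ and put $g(x)=A^{-1}f(x)-x$. In $B(0,2r)$ we have $\|g'(x)\|\le\varepsilon$ and $\|g(x)\|\le\varepsilon\|x\|$. By Banach's lemma, $M_i(x)$ is invertible there and $\|M_i(x)^{-1}M_i-I\|\le\varepsilon/(1-\varepsilon)$.

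Suppose that $x_0,\dots,x_n$ have norm at most $2\|x_0\|$. Put $k_l=j_0+\dots+j_{l-1}$ and $K=k_{n+1}$. List the inner iterates $x_l+w^{(j)}$ consecutively as $y_0,\dots,y_K$, so that $y_{k_l}=x_l$. For $k_l\le k<k_{l+1}$ put

$$z_k=A^{-1}\bigl(f(x_l)+f'(x_l)(y_k-x_l)\bigr),\qquad s_k=y_{k+1}-y_k,\qquad\omega_k=\|(I-H)z_k\|.$$

Define $z_K$ by the same formula with $l=n$.

Since $A=M_i(I-H_i)$, the step (1.2) reads

$$s_k=-\frac12\sum_{i=1}^2M_i(x_l)^{-1}M_i(I-H_i)z_k .$$

By (2.5),

$$\|s_k+(I-H)z_k\|\le\frac{2\varepsilon}{1-\varepsilon}\omega_k,\qquad\|s_k\|\le\frac{1+\varepsilon}{1-\varepsilon}\omega_k. \tag{3.4}$$

Moreover, $z_{k+1}=z_k+s_k+g'(x_l)s_k+c_k$. Here $c_k=0$ unless $k+1=k_{l+1}<K$, in which case

$$c_k=g(x_{l+1})-g(x_l)-g'(x_l)(x_{l+1}-x_l).$$

This vector has norm at most $2\varepsilon\|x_{l+1}-x_l\|$, so

$$\sum_{k<K}\|c_k\|\le2\varepsilon\sum_{k<K}\|s_k\|. \tag{3.5}$$

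Put $e_k=z_{k+1}-Hz_k$ and $E=\sum_{k<K}\|e_k\|$. By (3.4) and (3.5), $E\le\eta\sum_{k<K}\omega_k$. On the other hand,

$$z_k=H^kz_0+\sum_{i<k}H^{k-1-i}e_i$$

gives $\sum_{k<K}\omega_k\le\Lambda(\|z_0\|+E)$. Therefore $E\le q\|z_0\|$, and

$$\|z_K\|\le(\|H^K\|+q)\|z_0\|. \tag{3.6}$$

By (3.3), $\|z_K\|\le(2-6\varepsilon)\|x_0\|$. Since $z_K=x_{n+1}+g(x_n)+g'(x_n)(x_{n+1}-x_n)$,

$$(1-\varepsilon)\|x_{n+1}\|\le\|z_K\|+2\varepsilon\|x_n\|\le(2-2\varepsilon)\|x_0\|.$$

By induction, all $x_n$ are defined and have norm at most $2\|x_0\|$.

We can now repeat the derivation of (3.6) between any two outer iterates $x_l$ and $x_n$, ending with the true residual $A^{-1}f(x_n)$. This adds one final term $c_k$, and (3.5) remains valid. Thus (3.2) holds.

Choose $p$ with $\|H^p\|+q<1$. By (3.2), every $p$ outer steps multiply the residual norm by at most this factor. Since $(1-\varepsilon)\|x_n\|\le\|A^{-1}f(x_n)\|$, we obtain $x_n\to0$. ■

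**Theorem 3.2.** *Let $x^*$ solve (1.1), let $f$ be continuously differentiable in $B(x^*,2r)$, let (2.1) and (2.2) hold there, and let the pair be dominant. The conclusions of Theorem 3.1 hold in each of the following cases:*

(a) *$\|H^m\|\le\upsilon<1$ and $\displaystyle\int_0^{2r}L(u)\,du\le\frac1{116}\sqrt{\frac{1-\upsilon}m}$;*

(b) *$X=\mathbb R^d$ and $\displaystyle\int_0^{2r}L(u)\,du\le\frac1{600(d+1)^2}$.*

*Proof.* In both cases Lemma 2.4 gives (3.1). In case (b), $H^k\to0$ by Lemma 2.3. ■

**Remark.** The case $\|H\|=1$, in which [1, Theorem 5.1] gives no ball, is allowed. Our numerical constants are not optimized, and the earlier radii can be larger when $\|H\|$ is not close to one.

## 4. Corollaries of the Main Results

For constant $L$, Theorem 3.2 takes the following form.

**Corollary 4.1.** *Let the pair be dominant at a zero $x^*$ of $f$. Put*

$$r=\frac1{232L}\sqrt{\frac{1-\upsilon}m}\quad\text{if }\|H^m\|\le\upsilon<1,\qquad\text{or}\qquad r=\frac1{1200(d+1)^2L}\quad\text{if }X=\mathbb R^d. \tag{4.1}$$

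*If $f$ is continuously differentiable and satisfies (2.1), (2.2) with constant $L$ in $B(x^*,2r)$, then the Newton-AM method converges to $x^*$ for all $x_0\in B(x^*,r)$ and all $\{j_n\}$.*

For the Gauss-Seidel pair, condition (2.2) need not be assumed separately.

**Corollary 4.2.** *Let $X=\mathbb R^d$, let $f(x^*)=0$, and let $A$ be nonsingular and weakly diagonally dominant by rows. Use the Gauss-Seidel pair, put $\beta=\max_i\|M_i^{-1}D\|$, and define $r$ by (4.1) with $2\beta L$ in place of $L$. If $f$ is continuously differentiable and satisfies (2.1) with constant $L$ in $B(x^*,2r)$, the conclusion of Corollary 4.1 holds.*

*Proof.* The matrix $D^{-1}(M_i(x)-M_i)$ is a triangular part of $(I-J)(A^{-1}f'(x)-I)$. Deleting entries does not increase the maximum row sum. Hence (2.2) holds with constant $2\beta L$. So does (2.1), since $\beta\ge1$. ■

Here the $P_i$ are nilpotent contractions, so $\beta\le d$. Thus $1/(2400(d+1)^3L)$ is a valid radius for every nonsingular weakly diagonally dominant $A$. If $A$ is ordered by $c$ colors, then $P_i^c=0$ and $\beta\le c$.

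**Example.** Let $d\ge4$ be even. Index the coordinates modulo $d$, and list the even indices first. Take the Gauss-Seidel pair for

$$A=I-\theta S,\qquad(Sx)_k=x_{k+1},\qquad0<\theta<1. \tag{4.2}$$

Then $P_1$ and $P_2$ consist of the even and the odd rows of $J=\theta S$, respectively. Since $P_i^2=0$, we have $\|M_i^{-1}\|\le2$ and

$$H_1=P_1+P_2P_1,\qquad H_2=P_2+P_1P_2,\qquad H=\tfrac12(J+J^2). \tag{4.3}$$

In particular, $\upsilon:=\|H\|=(\theta+\theta^2)/2$.

As $d$ and $\theta$ vary, the eigenvalues of $H$ are dense in the region $\{(z+z^2)/2:|z|\le1\}$, which is bounded by a limaçon. By the Schur-Cohn test, both roots of $z^2+z-2\lambda$ lie outside the closed unit disc exactly when (2.10) fails. So no smaller closed set can replace the region (2.10).

Next let $d>2k+2$ and $\theta\to1$. Then $\|(I-H)H^k\|$ tends to the absolute coefficient sum of $(1-z)Q(z)$, where $Q(z)=(1+z/2)((1+z)/2)^k$. This sum is at least twice the largest coefficient of $Q$, and that lower bound is asymptotic to $\sqrt{18/(\pi k)}$. So the constant in (2.7) is sharp.

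## 5. Applications to the Comparison of Newton Iterative Methods

The forward, backward and symmetric Newton-Gauss-Seidel methods replace the mean in (1.2) by a sweep with $M_1$, a sweep with $M_2$, or the two sweeps in succession. Their inner operators at $x^*$ are $H_1$, $H_2$ and $H_2H_1$.

At a point where $f'(x)=A$, each of the four methods, with inner operator $T$ and $j$ inner steps, acts by

$$x\longmapsto x-(I-T^j)A^{-1}f(x). \tag{5.1}$$

Fix a constant $L>0$. Call $f\in C^1(\mathbb R^d,\mathbb R^d)$ *admissible* if $f(0)=0$, if $f'(0)$ is the matrix (4.2), and if (2.2) for the Gauss-Seidel pair and the radius Lipschitz condition

$$\|A^{-1}(f'(x)-f'(\tau x))\|\le L(1-\tau)\|x\|,\qquad0\le\tau\le1, \tag{5.2}$$

hold on all of $\mathbb R^d$. Since (5.2) implies (2.1), Corollary 4.1 applies to every admissible map.

**Theorem 5.1.** *Fix $j\ge1$, let $j_n=j$ for all $n$, and put $\upsilon=(\theta+\theta^2)/2$.*

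(a) *Let $d$ be even and sufficiently large, and let $\theta=1-\pi^2/(3d^2)$. For some admissible $f$, the Newton-AM method has a nonconstant periodic orbit with*

$$\|x_0\|\le\frac{12\sqrt{1-\upsilon}}L\le\frac{27}{dL}.$$

(b) *Let $d=4j$ and $0<\theta<1$. For each of the three Newton-Gauss-Seidel methods there is an admissible $f$ for which that method has an orbit of period two with*

$$\|x_0\|\le\frac{48j(1-\theta)}L\le\frac{48j(1-\upsilon)}L.$$

*Proof.* Put $\phi(s)=3s^2-2s^3$ for $0\le s\le1$ and $\phi(s)=1$ for $s\ge1$. Then $\phi'(0)=\phi'(1)=0$, the function $\phi'$ is $6$-Lipschitz, and $\phi(s)/s$ is $3$-Lipschitz. In both parts we take $f(x)=A(x+g(x))$.

(a) Let $\psi=2\pi/d$, $z=\theta e^{i\psi}$ and $u=(e^{i\psi k})_k$. By (4.3),

$$Au=(1-z)u,\qquad H^ju=\mu u,\qquad\mu=\bigl((z+z^2)/2\bigr)^j.$$

Since $1-\theta=\psi^2/12$, Taylor expansion as $d\to\infty$ gives

$$\log\frac{z+z^2}2=\frac32i\psi-\frac{\psi^2}4+O(\psi^3),\qquad1-\upsilon\sim\frac{\psi^2}8 .$$

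Consequently

$$\frac{1-|\mu|}{|1-\mu|}\sim\frac\psi6\sim\frac{\sqrt2}3\sqrt{1-\upsilon}.$$

For large $d$ we can therefore choose a root of unity $\omega\ne1$, say $\omega^p=1$, so close to $\mu/|\mu|$ that

$$\kappa=\frac{\mu-\omega}{1-\mu}\qquad\text{satisfies}\qquad0<|\kappa|\le\tfrac12\sqrt{1-\upsilon}.$$

Put $r=24|\kappa|/L$ and $\sigma(t)=t-\sin(pt)/p$. Define $\gamma:\mathbb C\to\mathbb C$ by

$$\gamma(rse^{it})=\kappa r\,\phi(s)e^{i\sigma(t)},\qquad s\ge0.$$

Its real derivative at $rse^{it}$ maps $e^{it}(a+ib)$ to

$$\kappa e^{i\sigma(t)}\Bigl(\phi'(s)a+i\sigma'(t)\frac{\phi(s)}sb\Bigr).$$

As $0\le\sigma'\le2$, the map $\gamma$ is $C^1$, $\gamma'(0)=0$, and

$$\|\gamma'(c)-\gamma'(\tau c)\|\le\frac{6|\kappa|}r(1-\tau)|c|=\frac L4(1-\tau)|c|.$$

At the points $c=r\omega^n$ we have $\gamma(c)=\kappa c$ and $\gamma'(c)=0$.

Let $\xi(x)=\frac2d\sum_kx_ke^{-i\psi k}$. Then $|\xi(x)|\le2\|x\|$ and $\xi(\operatorname{Re}(cu))=c$. The choice

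$$g(x)=\operatorname{Re}\bigl(\gamma(\xi(x))u\bigr)$$

therefore gives (5.2). It also gives $\|f'(x)-A\|\le|1-z|L\|x\|$. Since $\|M_i^{-1}\|\le2$, condition (2.2) holds once $|1-z|\le1/2$. Thus $f$ is admissible for large $d$.

At $x_n=\operatorname{Re}(r\omega^nu)$ we have $f'(x_n)=A$. Because $1-(1-\mu)(1+\kappa)=\omega$, formula (5.1) sends $x_n$ to $x_{n+1}$. Finally, $\|x_0\|=r\le12\sqrt{1-\upsilon}/L$ and $1-\upsilon\le\pi^2/(2d^2)$.

(b) By (4.3), $H_2H_1=P_2P_1+P_1P_2P_1$. Hence $(Tx)_k=\theta^2x_{k+2}$ for odd $k$ if $T=H_1$ or $T=H_2H_1$, and for even $k$ if $T=H_2$. For such $k$, the functional $x\mapsto x_k-x_{k+2j}$ is a left eigenvector of $T^j$ with eigenvalue $-\theta^{2j}$.

Choose a real right eigenvector $u$ for this eigenvalue, normalized so that $\|u\|=u_l=1$ for some index $l$. Put

$$\kappa=\frac{1-\theta^{2j}}{1+\theta^{2j}}\le2j(1-\theta),\qquad r=\frac{24\kappa}L,\qquad g(x)=\kappa r\operatorname{sgn}(x_l)\,\phi(|x_l|/r)\,u,$$

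where $x_l$ is the $l$th coordinate of $x$. Then $g'$ is $L/4$-Lipschitz and $g'(0)=0$. Since $\|M_i^{-1}\|\|A\|\le4$, the map $f$ is admissible.

At $x=\pm ru$ we have $g(x)=\kappa x$ and $g'(x)=0$. As $(1+\theta^{2j})(1+\kappa)=2$, formula (5.1) sends $x$ to $-x$. The stated bounds follow from $\|x\|=r$ and $\upsilon\le\theta$. ■

**Remark.** Part (a) shows that the dimension-free order $\sqrt{1-\upsilon}$ in Corollary 4.1 cannot be improved, even under the radius Lipschitz condition of [1].

In part (b), the cycles shrink to the solution as $\theta\to1$. For the same equations, the Newton-AM method converges on the fixed ball of radius $1/(1200(4j+1)^2L)$.

The exact dependence on the dimension is not determined here. Under (2.1)–(2.3) with constant $L$, the worst-case radius in $\mathbb R^d$ is at least a constant times $1/(d^2L)$, and for large even $d$ it is at most $27/(dL)$.

## References

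1. J. Chen and Q. Sun, The convergence ball of Newton-like methods in Banach space and applications, *Taiwanese J. Math.*, **11** (2007), 383-397.
2. E. Galligani, The Newton-arithmetic mean method for the solution of systems of nonlinear equations, *Appl. Math. Comput.*, **134** (2003), 9-34.
3. D. P. O'Leary and R. E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods*, **6** (1985), 630-640.
4. X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.*, **20** (2000), 123-134.
5. O. P. Ferreira and M. L. N. Gonçalves, Local convergence analysis of inexact Newton-like methods under majorant condition, *Comput. Optim. Appl.*, **48** (2011), 1-21; arXiv:0807.3903.
6. S. R. Foguel and B. Weiss, On convex power series of a conservative Markov operator, *Proc. Amer. Math. Soc.*, **38** (1973), 325-330.
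7. A. Reusken, On maximum norm convergence of multigrid methods for two-point boundary value problems, *SIAM J. Numer. Anal.*, **29** (1992), 1569-1578.
8. N. Dmitriev and E. Dynkin, On characteristic roots of stochastic matrices, *Izv. Akad. Nauk SSSR Ser. Mat.*, **10** (1946), 167-184.
9. S. Boyd and J. Doyle, Comparison of peak and RMS gains for discrete-time systems, *Systems Control Lett.*, **9** (1987), 1-6.
10. A. Baranov and R. Zarouf, A model space approach to some classical inequalities for rational functions, *J. Math. Anal. Appl.*, **418** (2014), 121-141; arXiv:1310.1182.
11. C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*, Academic Press, New York, 1975.
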